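# Goal Reaching Is an Optimal Way to Approximate Empowerment

Claude

*Autonomous unpublished manuscript*

## Abstract

Empowerment, the largest mutual information between an agent's skill and its future state, underlies much of unsupervised reinforcement learning. Yet it has been unclear how well it can be computed, even in a fully known tabular environment. We settle this question up to an absolute constant. With $k$ actions and horizon $K$, empowerment can be approximated in polynomial time within a factor $240\,k^K/\ln k$, and every factor below $k^K/(12\ln k)$ is NP-hard. Both results parallel the recent observation that goal-reaching performance bounds behavioral information from both sides. Our algorithm chooses a family of goals by semidefinite programming and takes the optimal goal-reaching policies as its skills. Our hardness proof hides the useful goals in a constraint satisfaction problem. For $K=1$, the results determine the approximability of Shannon's capacity of a channel with causal state information, and the hardness extends to the Gel'fand–Pinsker capacity.

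## 1 Introduction

Many methods for unsupervised reinforcement learning (RL) train skills that can be identified from the states they reach [2–4]. The best achievable mutual information (MI) between skill and state is called *empowerment*, and recent work studies how to measure it and use it for exploration [5, 6]. Empowerment is a channel capacity, so it might seem easy to compute. However, the inputs of the channel are entire policies, and there are exponentially many of them. Existing methods therefore enumerate all policies, sample some of them, or optimize a variational bound locally.

The same obstacle is much older than RL pretraining. Shannon [7] showed that the capacity of a channel whose transmitter observes the current state is a maximum over distributions on all maps from states to inputs. This is one-step empowerment with a random initial state. Both settings lead to one question: *How much of the available information can an efficient algorithm find?*

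Our answer parallels an idea of Modirshanechi, Eysenbach, Dayan, and Schulz [1]. They view a commanded goal as a message, and show that a policy's success at reaching goals bounds its goal–behavior MI from above and below. In their analysis the goals are the states, and the purpose is to explain why pretraining helps goal reaching. We instead treat the goals as something to be designed. Reaching given goals is a dynamic program, so the computational difficulty of empowerment lies in choosing them.

**Contribution 1. Well-chosen goals approximate empowerment** (Theorem 4.2). A semidefinite program yields goals whose optimal policies convey an $\Omega(\ln k/k^K)$ fraction of the empowerment, regardless of the number of states.

**Contribution 2. This fraction is optimal** (Theorem 5.2). For every fixed $k$ and $K$, no polynomial-time algorithm improves it by more than an absolute constant unless P = NP.

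**Contribution 3. The hardness extends to related quantities** (Corollary 6.1). These include discounted empowerment and the Gel'fand–Pinsker capacity. When the number of actions is unrestricted, even an additive error close to the trivial one is out of reach.

## 2 Related work

**Computing empowerment and capacities.** Dupuis, Yu, and Willems [9] extend the Blahut–Arimoto algorithm to channels with state by optimizing over exponentially many strategies. Eysenbach et al. [4] relate optimal skills to vertices of the polytope of achievable state distributions. Closest to our algorithm, Ji et al. [5] sample vertices using random linear objectives and compute the capacity of the sample, which gives a lower bound. We know of no earlier polynomial-time approximation guarantee that is independent of the number of states.

**Hardness of entropic objectives.** Akshay et al. [12] show that a low-entropy objective in Markov decision processes is NP-hard, under randomized reductions, to approximate within a small constant. Leditzky et al. [13] use two-prover games to prove NP-hardness for multiple-access channels. Capacities of channels with memory can be uncomputable [14]. These results do not cover empowerment or single-user memoryless channels with state, for which we know of no earlier inapproximability result.

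**Ingredients from earlier work.** The notion of goal sensitivity comes from [1], which also proves a two-sided relation between goal reaching and MI. Proposition 4.1 is the Barber–Agakov bound [15] with a Gaussian decoder; related reward constructions appear in [16, 17]. Our upper bound relaxes Sibson's information of order two [18]. Orthogonal vector relaxations with Gaussian rounding are standard for constraint satisfaction [19, 20], and analyzing a rounding through its first Gaussian moments is familiar from Grothendieck-type inequalities [21]. Our rounding adds a way to carry these moments exactly through several decisions. The reductions start from theorems of Chan [10] and of Dinur, Harsha, and Kindler [11].

## 3 Notation and preliminaries

An environment has $N_s$ states, $k\ge2$ actions per state, transition probabilities $p(s'|s,a)$, an initial law $p_0$, and a horizon $K\ge1$. States with fewer actions are handled by duplicating actions. Information is measured in nats, and $h$ is the binary entropy.

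**Empowerment.** A skill $Z$ is drawn independently of $S_0$. The agent then follows a policy that may depend on $Z$, on the history, and on private randomness. We define

$$\mathrm{Emp}:=\sup I(Z;S_K),$$

where the supremum ranges over all skill distributions and skill-conditioned policies.

Let $\Pi$ be the finite set of deterministic, non-stationary Markov policies, and let $p^\pi$ be the law of $S_K$ under $\pi$. Every achievable law of $S_K$ is a mixture of the $p^\pi$ with $\pi\in\Pi$ [22]. Convexity of relative entropy and the redundancy–capacity theorem [23, Theorem 13.1.1] therefore give

$$\mathrm{Emp}=\max_{\text{laws of }Z\text{ on }\Pi}I(Z;S_K)=\min_\rho\max_{\pi\in\Pi}D_{\rm KL}(p^\pi\|\rho). \tag{1}$$

For $K=1$, this is Shannon's capacity [7], with channel state $S_0$, input $A_0$, and output $S_1$.

**Goal reaching and goal sensitivity.** A goal-reaching task consists of a random goal $G$, independent of $S_0$, and a terminal reward $R(s;g)$. The value and the goal sensitivity [1] of a goal-conditioned policy are

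$$J:=\mathbb E\,R(S_K;G),\qquad \mathcal C:=\mathbb E\big[R(S_K;G)-R(S_K;G')\big],$$

where the agent pursues $G$, and $G'$ is an independent copy of $G$.

**Standing assumptions.** The environment is finite and is given by explicit tables of rational numbers, with $K$ in unary. To *approximate within a factor* $\alpha\ge1$ means to output a number in $[\mathrm{Emp}/\alpha,\mathrm{Emp}]$.

## 4 Well-chosen goals approximate empowerment

### 4.1 Gaussian goals turn goal sensitivity into information

Given features $\phi(s)\in\mathbb R^m$, consider the task

$$G\sim\mathcal N(0,I_m),\qquad R_\phi(s;g):=\langle g,\phi(s)\rangle-\tfrac12\|\phi(s)\|^2 .$$

Up to a term that depends only on $g$, the reward is $-\frac12\|g-\phi(s)\|^2$. The agent is thus asked to finish close to $g$ in feature space. The following is a Gaussian counterpart of the lower bounds in [1, Theorem 6.1].

**Proposition 4.1.** *Every goal-conditioned policy satisfies*

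$$I(G;S_K)\ \ge\ J_\phi=\mathcal C_\phi-\tfrac12\,\mathbb E\|\phi(S_K)\|^2 .$$

Hence, the optimal value $J_\phi^*$ is a lower bound on empowerment. The corresponding skills are easy to obtain: draw a goal and solve for it by backward induction. It remains to choose $\phi$.

### 4.2 A semidefinite program chooses the goals

When goals are states, the optimal goal-reaching value is proportional to $\sum_s\max_\pi p^\pi(s)$. This sum allows a different policy for every state, so it cannot tell whether one policy can favor many states together. We replace the maximum by a root mean square over a common ensemble of policies, and then relax the ensemble to a family of vectors.

A *vector flow* consists of a unit vector $\omega$ and vectors $u_t(s)$ and $u_t(s,a)$ such that

$$u_0(s)=p_0(s)\,\omega,\qquad u_t(s)=\sum_a u_t(s,a),\qquad u_{t+1}(s')=\sum_{s,a}p(s'|s,a)\,u_t(s,a) \tag{2}$$

for $0\le t<K$, and $u_t(s,a)\perp u_t(s,a')$ whenever $a\ne a'$. Set

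$$\Gamma(u):=\sum_s\|u_K(s)\|,\qquad \Gamma_*:=\max_u\Gamma(u).$$

Since $\sum_su_K(s)=\omega$, we have $\Gamma(u)\ge1$. The constraints are linear, and $\Gamma$ is concave, in the Gram matrix of the vectors.

A vector flow defines a goal-independent policy $\bar\pi_t(a|s)\propto\|u_t(s,a)\|$, taken to be uniform when all these norms vanish. Let $d_t$ be the law of $S_t$ under $\bar\pi$. Our features are

$$\phi(s):=\theta\left(\frac{u_K(s)}{d_K(s)}-\omega\right),\qquad \theta^2:=\frac{\ln k}{8e^2\,(k+k^2+\dots+k^K)}, \tag{3}$$

with $\phi(s):=0$ when $d_K(s)=0$.

**Theorem 4.2.** *The following hold in every environment.*

1. *For every vector flow $u$, the features (3) satisfy $J_\phi^*\ge\frac12\theta^2\big(\Gamma(u)^2-1\big)$.*

2. *Empowerment is bounded on both sides by $\Gamma_*$:*
$$\boxed{\ \frac{\ln k}{237\,k^K}\,\big(\Gamma_*^2-1\big)\ \le\ \mathrm{Emp}\ \le\ \ln\Gamma_*^2 .\ }$$

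3. *A deterministic algorithm, polynomial in the input size, computes a number $\widehat E$ with*
$$\frac{\ln k}{240\,k^K}\,\big(e^{\mathrm{Emp}}-1\big)\le\widehat E\le\mathrm{Emp}.$$
*In particular, it approximates empowerment within a factor $240\,k^K/\ln k$.*

The proof is in Appendix A.2. The idea is that $\bar\pi$ follows the vector flow while losing at most a factor $\sqrt k$ in amplitude per step. At each step, the agent can correlate its action with a fresh Gaussian vector without changing its average behavior. We choose these correlations so that $\mathbb E[G\mid S_K=s]$ is exactly $\phi(s)$. The resulting information bound is quadratic in the amplitude, which explains the factor $k^K$. Selecting actions through rare Gaussian events gains the factor $\ln k$.

## 5 No efficient method does substantially better

### 5.1 Useful goals can be hidden in a constraint system

Let $\Sigma$ be an abelian group of order $q$. A *constraint system* is a distribution over constraints $Q$. Each constraint consists of $n$ distinct variables $v_1,\dots,v_n$ and a nonempty set $T_Q\subseteq\Sigma^n$ of accepted tuples. We require $T_Q$ to be closed under adding the same element to every coordinate. The value of the system is

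$$\mathrm{val}:=\max_f\ \Pr_Q\big[(f(v_1),\dots,f(v_n))\in T_Q\big],$$

where $f$ ranges over assignments of elements of $\Sigma$ to the variables.

A *selection* chooses a tuple $c^Q\in T_Q$ for every $Q$. Its *outcome* is the pair $(v_i,c_i^Q)$, for a random constraint $Q$ and an independent uniform index $i$. An environment *tests* the system if its laws $p^\pi$, $\pi\in\Pi$, are exactly the outcome laws of selections. The simplest example has one step: the initial state is $Q$, the action is a tuple in $T_Q$, and the environment draws $i$.

Every assignment $f$ defines $q$ goals, where goal $z\in\Sigma$ is the set of all outcomes $(v,f(v)+z)$. If $f$ satisfies most constraints, the agent can reach each of these goals reliably. Conversely, an informative policy can be decoded into an assignment that beats chance. This gives a two-sided bound in the manner of [1].

**Proposition 5.1.** *If an environment tests a constraint system, then*

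$$\boxed{\ \mathrm{val}\cdot\ln q-h(\mathrm{val})\ \le\ \mathrm{Emp}\ \le\ \frac1n\ln\big(q^n\,\mathrm{val}\big).\ }$$

*The lower bound holds already for $q$ equiprobable skills.*

In every such environment, $\sum_s\max_\pi p^\pi(s)=q$, because the agent can attach any desired symbol to any one variable. Single-state goals therefore reveal nothing about $\mathrm{val}$. This is why the goals in Section 4 had to be designed.

### 5.2 The matching hardness result

Write $\lfloor x\rfloor_2$ for the largest power of two not exceeding $x$, and set

$$\Lambda:=\lfloor k^{K-1}\rfloor_2\,\lfloor k\rfloor_2\ \in\ (k^K/4,\ k^K].$$

**Theorem 5.2.** *Fix $k\ge2$ and $K\ge1$.*

1. *Let $q$ be a power of two with $2\le q\le\min\{k,\sqrt\Lambda\}$ and $(q\ln k)/\Lambda<\ln q$. For every sufficiently small $\eta>0$, it is NP-hard to distinguish*
$$\boxed{\ \mathrm{Emp}\ge\ln q-\eta\qquad\text{from}\qquad \mathrm{Emp}\le\frac{q\ln k}{\Lambda}+\eta .\ }$$

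2. *It is NP-hard to approximate empowerment within any factor $\alpha$ with $1\le\alpha<\Lambda/(2\log_2k)$. This threshold exceeds $k^K/(12\ln k)$, and it equals $k^K/(2\log_2k)$ when $k$ is a power of two.*

In the proof (Appendix A.4), the agent must choose its first $K-1$ actions before learning which part of a constraint will be examined. Without a good assignment, these early actions are almost useless. The $\ln k$ nats of the last action are then spread over $\Lambda/q$ coordinates, only one of which is observed.

Theorems 4.2 and 5.2 show that, unless P = NP, the best polynomial-time approximation factor is $\Theta(k^K/\log k)$. They also match in their dependence on the empowerment itself. At $\mathrm{Emp}\approx\ln q$, the algorithm certifies order $(q\ln k)/k^K$ nats, and this is the best possible order for every $q$ covered by part 1.

## 6 The hardness extends to other objectives and capacities

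Let $S_{\gamma,+}$ be the state at an independent time $T$ with $\Pr(T=t)=(1-\gamma)\gamma^{t-1}$ for $t\ge1$. For a one-step environment, the Gel'fand–Pinsker capacity [8] is

$$C_{\rm GP}:=\max\big[I(U;S_1)-I(U;S_0)\big],$$

where $U$ may be correlated with $S_0$ and the action is a function of $(U,S_0)$. It is the capacity when the transmitter knows the whole sequence of channel states in advance.

**Corollary 6.1.**

1. *For a deterministic initial state and $K\ge2$, Theorem 5.2 holds with $K-1$ in place of $K$ in its bounds.*

2. *With $k$ actions, it is NP-hard to approximate $C_{\rm GP}$ within any factor $1\le\alpha<k/(12\ln k)$. The same holds for $\sup I(Z;S_{\gamma,+}\mid S_0=s)$, for every fixed $\gamma\in(0,1)$.*

3. *Suppose $\mathrm{NP}\not\subseteq\mathrm{DTIME}\big(\ell^{(\ln\ln\ell)^{O(1)}}\big)$, where $\ell$ is the input length. There is a constant $c$ such that, for $K=1$ and unrestricted $k$, neither $\mathrm{Emp}$ nor $C_{\rm GP}$ can be computed in polynomial time to additive error $\ln N_s/(\ln\ln N_s)^c$.*

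Both quantities in part 3 lie in $[0,\ln N_s]$. The trivial additive estimate can thus be improved by at most a power of $\ln\ln N_s$.

## 7 Conclusion

We asked how much of an environment's empowerment can be found efficiently. In the worst case, the answer is a $\Theta(\log k/k^K)$ fraction. Ordinary goal reaching attains this fraction once a semidefinite program has chosen the goals. The correspondence between goal reaching and information established in [1] has analogues in both the algorithm and the proof that it is optimal.

**Limitations.** The absolute constants in our two bounds differ, and the hardness result is empty for $K=1$ and $k\le7$. Optimality concerns fixed $k$ and $K$, arbitrary initial laws, and a growing state space; we do not determine the best factor as a function of $N_s$. For a deterministic initial state, a gap of order $k$ remains. For discounted empowerment and $C_{\rm GP}$, we prove hardness but give no matching algorithm. Finally, the algorithm needs the transition table. Its numerical estimate is computed in the Turing model, whereas we describe its skills using real arithmetic and Gaussian samples.

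## Appendix A. Proofs

We use the Donsker–Varadhan inequality, $\mathbb E_PF\le D_{\rm KL}(P\|P')+\ln\mathbb E_{P'}e^F$.

### A.1 Proof of Proposition 4.1

For each fixed $s$, we have $\mathbb E\,e^{R_\phi(s;G)}=1$ under the Gaussian prior. Hence

$$D_{\rm KL}(P_{G|S_K=s}\|P_G)\ge\mathbb E[R_\phi(s;G)\mid S_K=s].$$

Averaging over $s$ gives $I(G;S_K)\ge J_\phi$. The identity for $J_\phi$ follows from $\mathbb E\,R_\phi(S_K;G')=-\frac12\mathbb E\|\phi(S_K)\|^2$. ∎

### A.2 Proof of Theorem 4.2

Set $\theta_0^2:=\ln k/(8e^2k)$. We first treat a single decision.

**Lemma A.1.** *Let $y_1,\dots,y_k\in\mathbb R^m$ be pairwise orthogonal, with sum $y\ne0$, and let $\bar\pi(a):=\|y_a\|/\sum_b\|y_b\|$. For every $\lambda\in[0,\theta_0/\|y\|]$, there is a randomized rule $\pi(\cdot|z)$ such that, for $Z\sim\mathcal N(0,I_m)$,*

$$\mathbb E\,\pi(a|Z)=\bar\pi(a),\qquad \mathbb E[Z\,\pi(a|Z)]=\lambda\big(y_a-\bar\pi(a)\,y\big).$$

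*Proof.* Rescale so that $\|y\|=1$. Actions with $y_a=0$ are never played and can be discarded. Put $L:=\sum_a\|y_a\|\in[1,\sqrt k]$. By orthogonality, the variables $\xi_a:=\langle Z,y_a\rangle/\|y_a\|$ are independent standard Gaussians.

Choose $\tau_a>0$ such that

$$\Pr(|\xi_a|>\tau_a)=\frac{\bar\pi(a)}{1+\bar\pi(a)}.$$

Let $E_a$ be the event that $|\xi_a|>\tau_a$ and $|\xi_b|\le\tau_b$ for all $b\neq a$. These events are disjoint, and

$$\Pr(E_a)=P_0\,\bar\pi(a),\qquad P_0:=\prod_b\frac1{1+\bar\pi(b)}\ge\frac1e .$$

For a standard Gaussian $\xi$, let $\mu(\tau):=\mathbb E\big[|\xi|\ \big|\ |\xi|>\tau\big]$. This function is nondecreasing and satisfies $\mu(\tau)\ge\tau$. Direct integration shows that $\mu(\tau)=-\frac{d}{d\tau}\ln\Pr(|\xi|>\tau)$. Since $\bar\pi(a)\le1/L$,

$$\mu(\tau_a)^2\ge\tau_a\,\mu(\tau_a)\ge\int_0^{\tau_a}\mu(\tau)\,d\tau=\ln\Big(1+\frac1{\bar\pi(a)}\Big)\ge\ln(1+L).$$

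The function $L^2/\ln(1+L)$ is increasing, so

$$\sigma_a:=\frac{2L\lambda}{P_0\,\mu(\tau_a)}\le2e\,\theta_0\sqrt{\frac{k}{\ln(1+\sqrt k)}}\le2e\,\theta_0\sqrt{\frac{2k}{\ln k}}=1 .$$

Define $\psi_a:=\frac12\mathbf 1_{E_a}(1+\sigma_a\operatorname{sgn}\xi_a)$. Then $\psi_a\ge0$, $\sum_a\psi_a\le1$, and $\mathbb E\psi_a=P_0\bar\pi(a)/2$.

The function $\psi_a$ depends only on the variables $\xi_b$ and is even in each $\xi_b$ with $b\ne a$. Hence $\mathbb E[Z\psi_a]$ is parallel to $y_a$. Its component in that direction is

$$\mathbb E[\xi_a\psi_a]=\tfrac12\sigma_a\Pr(E_a)\,\mu(\tau_a)=\lambda L\,\bar\pi(a)=\lambda\|y_a\| .$$

Thus $\mathbb E[Z\psi_a]=\lambda y_a$. The rule $\pi(a|Z):=\psi_a+\bar\pi(a)\big(1-\sum_b\psi_b\big)$ has both required properties. ∎

**Part 1.** We first show that

$$d_t(s)\ge k^{-t/2}\|u_t(s)\| . \tag{4}$$

This is an equality at $t=0$. By orthogonality and Cauchy–Schwarz, $\sum_a\|u_t(s,a)\|\le\sqrt k\,\|u_t(s)\|$. Therefore (4) at time $t$ implies

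$$d_t(s)\,\bar\pi_t(a|s)\ge k^{-(t+1)/2}\|u_t(s,a)\|.$$

This includes the case $u_t(s)=0$, in which all $u_t(s,a)$ vanish. Multiplying by $p(s'|s,a)$, summing, and using the triangle inequality gives (4) at time $t+1$.

Let $Z_0,\dots,Z_{K-1}$ be independent standard Gaussian vectors, and set

$$G:=\sum_{t<K}c_tZ_t,\qquad c_t:=\theta k^{t/2}/\theta_0 .$$

By (3), $\sum_tc_t^2=1$, so $G$ is standard Gaussian. An agent that is given $G$ can privately sample $(Z_t)$ from its conditional law. It is therefore enough to specify a policy in terms of $(Z_t)$.

At time $t$ in state $s$, the agent plays $\bar\pi_t(\cdot|s)$ if $u_t(s)=0$. Otherwise it applies Lemma A.1 to $Z_t$, with $y_a=u_t(s,a)$ and $\lambda=\theta/(c_td_t(s))$. This value of $\lambda$ is admissible by (4). In both cases,

$$c_t\,d_t(s)\,\mathbb E[Z_t\,\pi_t(a|s,Z_t)]=\theta\big(u_t(s,a)-\bar\pi_t(a|s)\,u_t(s)\big). \tag{5}$$

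The vector $Z_t$ is independent of $(S_t,Z_0,\dots,Z_{t-1})$, and the rule has mean $\bar\pi_t$. So $S_t$ has law $d_t$. We claim that

$$M_t(s):=\mathbb E[G\,\mathbf 1_{S_t=s}]=\theta\big(u_t(s)-d_t(s)\,\omega\big). \tag{6}$$

Both sides vanish at $t=0$. For the induction step, split $G$ into the terms before, at, and after time $t$. The terms after time $t$ are independent of $(S_t,A_t)$ and contribute zero. By (5) and the induction hypothesis,

$$
\begin{aligned}
\mathbb E[G\,\mathbf 1_{S_t=s,\,A_t=a}]
&=\bar\pi_t(a|s)\,M_t(s)+c_t\,d_t(s)\,\mathbb E[Z_t\,\pi_t(a|s,Z_t)]\\
&=\theta\big(u_t(s,a)-d_t(s)\,\bar\pi_t(a|s)\,\omega\big).
\end{aligned}
$$

Given $(S_t,A_t)$, the next state is independent of $G$. Multiplying by $p(s'|s,a)$ and summing therefore proves (6) at time $t+1$.

At the final time, (6) says that $M_K(s)=d_K(s)\phi(s)$. Hence our policy has goal sensitivity $\mathcal C_\phi=\sum_sd_K(s)\|\phi(s)\|^2$, and its value is half of that. By (4), $u_K$ vanishes outside the support of $d_K$. Using $\sum_su_K(s)=\omega$ and then Cauchy–Schwarz,

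$$J_\phi^*\ge\frac{\theta^2}{2}\left(\sum_{s:\,d_K(s)>0}\frac{\|u_K(s)\|^2}{d_K(s)}-1\right)\ge\frac{\theta^2}{2}\big(\Gamma(u)^2-1\big).$$

**Part 2.** The lower bound follows from part 1 and Proposition 4.1, because $k+\dots+k^K\le2k^K$ and $32e^2<237$.

For the upper bound, let $Z$ have an optimal law on $\Pi$ in (1). Regard the occupancy probabilities $\Pr(S_t=s\mid Z)$ and $\Pr(S_t=s,A_t=a\mid Z)$ as vectors in the space of functions of $Z$, with inner product $\langle x,x'\rangle=\mathbb E[x(Z)x'(Z)]$. Take $\omega\equiv1$. These vectors satisfy (2). They also satisfy the orthogonality conditions, since a policy in $\Pi$ uses only one action at each $(t,s)$.

Put $\rho(s):=\|u_K(s)\|/\Gamma(u)$. By Jensen's inequality,

$$\mathrm{Emp}\le\mathbb E\ln\frac{p^Z(S_K)}{\rho(S_K)}\le\ln\sum_{s:\,\rho(s)>0}\frac{\|u_K(s)\|^2}{\rho(s)}=\ln\Gamma(u)^2\le\ln\Gamma_*^2 .$$

**Part 3.** Empowerment is zero exactly when $\sum_s\max_\pi p^\pi(s)=1$, which backward induction can test. Otherwise, two laws $p^\pi$ differ. Their entries have polynomial bit length, so Pinsker's inequality gives $\Gamma_*^2-1\ge\mathrm{Emp}\ge2^{-\mathrm{poly}}$, where poly is a polynomial in the input size. It therefore suffices to compute $\Gamma_*$ to polynomially many bits. We check that the ellipsoid method applies.

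Delete the pairs $(t,s)$ that the uniform policy cannot reach. Every vector flow vanishes there by (4). Let $\mathcal L$ be the space of scalar solutions of (2), with $\omega$ treated as a free scalar. Let the columns of a rational matrix $W$ form a basis of $\mathcal L$. The Gram matrices of vector solutions of (2) are exactly the matrices $WYW^\top$ with $Y\succeq0$. Normalization and orthogonality are linear equations in $Y$. By (4), the feasible set lies in a ball of radius $2^{\mathrm{poly}}$.

Let $x^\pi\in\mathcal L$ be the occupancy vector of $\pi\in\Pi$, with $\omega=1$. The convex hull of these vectors consists of all nonnegative solutions with $\omega=1$ [22]. It contains the strictly positive occupancy vector of the uniform policy, so the $x^\pi$ span $\mathcal L$. Consequently, the average of $x^\pi(x^\pi)^\top$ over $\Pi$ corresponds to a feasible, positive definite matrix $Y_0$.

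This average can be computed by a forward recursion on pairs of states. Indeed, two conditionally independent runs of a uniformly random $\pi\in\Pi$ take the same uniform action when they are in the same state at the same time, and independent uniform actions otherwise. Hence $Y_0$ has polynomial bit length, and its least eigenvalue is at least $2^{-\mathrm{poly}}$.

We thus know inner and outer balls for the feasible set within its affine hull. The ellipsoid method [24] maximizes the concave function $\Gamma$ to polynomially many bits in polynomial time. We obtain a rational number between $0.99(\Gamma_*^2-1)$ and $\Gamma_*^2-1$. Multiplying it by $\ln k/(237k^K)$ and rounding down slightly gives $\widehat E$, by part 2. ∎

### A.3 Proof of Proposition 5.1

**Lower bound.** Let $f$ be an optimal assignment, and let $Z$ be uniform on $\Sigma$. If $f$ satisfies $Q$, skill $z$ selects the tuple $(f(v_i)+z)_{i\le n}\in T_Q$. Otherwise it selects any accepted tuple. Let $X$ indicate that $f$ satisfies $Q$. When $X=1$, the outcome $(v,w)$ determines $Z=w-f(v)$. As in the proof of Fano's inequality,

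$$H(Z\mid S_K)\le H(X)+H(Z\mid S_K,X)\le h(\mathrm{val})+(1-\mathrm{val})\ln q .$$

Subtracting from $H(Z)=\ln q$ gives the bound.

**Upper bound.** The variable in the outcome has a law $\nu$ that does not depend on the selection. Fix a selection, and write its outcome law as $p^\pi(v,w)=\nu(v)F_v(w)$. With $\rho(v,w):=\nu(v)/q$, Jensen's inequality gives

$$D_{\rm KL}(p^\pi\|\rho)=\frac1n\,\mathbb E_Q\ln\prod_{i=1}^nqF_{v_i}(c_i^Q)\le\frac1n\ln\Big(q^n\,\mathbb E_Q\prod_{i=1}^nF_{v_i}(c_i^Q)\Big).$$

Draw an assignment by sampling $f(v)\sim F_v$ independently for each $v$. The variables of $Q$ are distinct, so $\prod_iF_{v_i}(c_i^Q)$ is the probability that $f$ equals $c^Q$ on them. On that event, $f$ satisfies $Q$. Hence, for any distributions $F_v$ and any selection,

$$\mathbb E_Q\prod_iF_{v_i}(c_i^Q)\le\mathrm{val}. \tag{7}$$

The claim now follows from (1). ∎

### A.4 Proof of Theorem 5.2

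We use the following result.

**Theorem (Chan [10, Theorem 1.1]).** *Let $\Sigma$ be a finite abelian group, let $n\ge3$, and let $\mathcal H$ be a proper subgroup of $\Sigma^n$. Suppose that every two distinct coordinates of a uniform element of $\mathcal H$ are uniform on $\Sigma^2$. Consider systems of constraints $(f(v_1),\dots,f(v_n))\in b+\mathcal H$, where $b\in\Sigma^n$ depends on the constraint and $v_1,\dots,v_n$ come from $n$ disjoint sets of variables. For every sufficiently small $\epsilon>0$, it is NP-hard to distinguish $\mathrm{val}\ge1-\epsilon$ from $\mathrm{val}\le|\mathcal H|/|\Sigma|^n+\epsilon$.*

**Step 1: The subgroup.** Let $\Sigma$ be the $\mathbb F_2$-vector space of size $q$, and let $\mathbb F$ be the field of size $\Lambda/q\ge q$. Fix an $\mathbb F_2$-linear surjection $\mathrm{pr}:\mathbb F\to\Sigma$ and a decomposition into $\mathbb F_2$-subspaces

$$\mathbb F=V_0\oplus V_1,\qquad |V_0|=\lfloor k^{K-1}\rfloor_2,\qquad |V_1|=\lfloor k\rfloor_2/q .$$

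We use $B$ blocks, where $B=1$ if $K=1$ and $B$ is a large constant otherwise. Coordinates are pairs $(j,x)\in[B]\times\mathbb F$, so $n=B\Lambda/q$. We have $n\ge3$ also when $K=1$, since then $\Lambda/q>\ln k/\ln q\ge2$.

Let $\mathcal H$ consist of all tuples

$$\big(\mathrm{pr}((a_0+a_j)x)+z_j\big)_{j,x},\qquad a_0\in V_0,\quad a_1,\dots,a_B\in V_1,\quad z_1,\dots,z_B\in\Sigma .$$

It is the image of an additive map, so it is a subgroup, and uniform parameters give a uniform element. It contains the constant tuples. Moreover, $|\mathcal H|\le k^{K-1+B}$. By the hypothesis $(q\ln k)/\Lambda<\ln q$ and the choice of $B$, this is less than $q^n$.

Two coordinates in different blocks are independent and uniform because of the $z_j$. For two coordinates $x\ne x'$ in block $j$, the difference is $\mathrm{pr}((a_0+a_j)(x-x'))$. This is uniform because $a_0+a_j$ is uniform on $\mathbb F$. The independent shift $z_j$ then makes the pair uniform. Chan's theorem therefore applies, and its instances are constraint systems in our sense.

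**Step 2: The environment.** Fix surjections $[k]^{K-1}\to V_0$ and $[k]\to V_1\times\Sigma$.

- The initial state is a random constraint $Q=(v,b)$.
- The state records $Q$ and the first $K-1$ actions, which encode $a_0$.
- On the transition to time $K-1$, the environment draws a uniform block $j$ and records it. For $K=1$, there is only one block.
- The last action encodes $(a_j,z_j)$. The environment then draws a uniform $x\in\mathbb F$ and moves to the absorbing state
$$\big(v_{j,x},\ b_{j,x}+\mathrm{pr}((a_0+a_j)x)+z_j\big).$$

For each $Q$, a policy in $\Pi$ specifies one $a_0$ and one pair $(a_j,z_j)$ for each block. It thus specifies an element of $b+\mathcal H$, and every selection arises in this way. So the environment tests the system. Its size is polynomial because $k$, $K$, and $B$ are constants.

**Step 3: The gap.** Apply Proposition 5.1. If $\mathrm{val}\ge1-\epsilon$ and $\epsilon\le1/2$, then

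$$\mathrm{Emp}\ge(1-\epsilon)\ln q-h(\epsilon).$$

If $\mathrm{val}\le|\mathcal H|/q^n+\epsilon$, then

$$\mathrm{Emp}\le\frac1n\ln\big(|\mathcal H|+\epsilon q^n\big)\le\Big(1+\frac{K-1}{B}\Big)\frac{q\ln k}{\Lambda}+\epsilon q^n .$$

Choosing first $B$ and then $\epsilon$ proves part 1.

For part 2, suppose $1\le\alpha<\Lambda/(2\log_2k)$. Then $\Lambda\ge4$ and $(2\ln k)/\Lambda<\ln2$, so $q=2$ is admissible. As $\eta\to0$, the ratio of the two thresholds in part 1 tends to $\Lambda/(2\log_2k)>\alpha$. Finally, $\Lambda>k^K/4$ and $8\log_2k<12\ln k$. ∎

### A.5 Proof of Corollary 6.1

**Part 1.** Add a new initial state from which every action leads to the law $p_0$.

**Part 2.** For discounted empowerment, add such an initial state to the one-step environment of Appendix A.4. With probability $1-\gamma$, the state $S_{\gamma,+}$ is a constraint, which is independent of $Z$. Otherwise it is the absorbing outcome. The two kinds of state are distinguishable, so the MI is multiplied by $\gamma$ and the gap ratio is unchanged.

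For $C_{\rm GP}$, take a one-step test with initial state $Q$. Replace its outcome by an erasure symbol with probability $1/2$, independently of everything else. We claim that both bounds of Proposition 5.1, divided by two, hold for $C_{\rm GP}$. The lower bound follows by taking $U$ to be a skill independent of $Q$.

For the upper bound, condition on $U=u$. This fixes a selection. Let $P$ and $P_u$ be the prior and posterior laws of $Q$, and put $\Delta_u:=D_{\rm KL}(P_u\|P)$. Write the conditional law of the unerased outcome as $\nu_u(v)F_v(w)$, choosing $F_v$ arbitrarily when $\nu_u(v)=0$. Its divergence from $\rho(v,w)=\nu(v)/q$ is

$$D_{\rm KL}(\nu_u\|\nu)+\frac1n\,\mathbb E_{P_u}\ln\prod_iqF_{v_i}(c_i^Q)\ \le\ \Delta_u+\frac1n\big(\Delta_u+\ln(q^n\,\mathrm{val})\big).$$

Here we used data processing for the first term, and Donsker–Varadhan with (7) for the second. Applying the erasure to both laws halves their divergence. Since $\mathbb E\,\Delta_U=I(U;S_0)$ and $(1+1/n)/2\le1$,

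$$I(U;S_1)-I(U;S_0)\le\frac1{2n}\ln(q^n\,\mathrm{val}).$$

This proves the claim, and the gap ratio is again unchanged.

**Part 3.** Dinur, Harsha, and Kindler [11] prove that every language in NP has a nonadaptive probabilistically checkable proof with the following parameters on inputs of length $\ell$. It uses $O(\ln\ell)$ random bits and $n\le(\ln\ln\ell)^{c_0}$ queries over an alphabet of size $q=\ell^{o(1)}$. It has perfect completeness and soundness error at most $\ell^{-c_1}$. Here $c_0,c_1>0$ are constants.

Apply this to 3SAT, identify the alphabet with $\mathbb Z_q$, and make one constraint for each random string. By merging repeated queries and adding dummy ones, we may assume that each constraint has exactly $n$ distinct variables. If some constraint accepts no tuple, the formula is unsatisfiable and we are done.

Otherwise, replace each accepted set by the union of its $q$ constant shifts. If $f$ satisfies a new constraint, then one of the $q$ assignments $f-z$ satisfies the original one. Thus $\mathrm{val}=1$ for satisfiable formulas, and $\mathrm{val}\le q\,\ell^{-c_1}$ for unsatisfiable ones.

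The one-step test of this system has $\ell^{\Theta(1)}$ states, after padding, and at most $q^n$ actions. It can be built in time $\ell^{(\ln\ln\ell)^{O(1)}}$. By Proposition 5.1, its empowerment is $\ln q$ in the first case and at most

$$\ln q-(c_1-o(1))\,\frac{\ln\ell}{n}$$

in the second. For $c>c_0$, an additive error of $\ln N_s/(\ln\ln N_s)^c$ separates the two cases for all large $\ell$. Adding erasures as in part 2 gives half this gap for $C_{\rm GP}$. ∎

## References

[1] A. Modirshanechi, B. Eysenbach, P. Dayan, and E. Schulz, "Unifying goal-conditioned RL and unsupervised skill learning via control-maximization," arXiv:2605.06145, 2026.

[2] A. Klyubin, D. Polani, and C. Nehaniv, "Empowerment: A universal agent-centric measure of control," *IEEE Congress on Evolutionary Computation*, 2005.

[3] K. Gregor, D. J. Rezende, and D. Wierstra, "Variational intrinsic control," arXiv:1611.07507, 2016.

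[4] B. Eysenbach, R. Salakhutdinov, and S. Levine, "The information geometry of unsupervised reinforcement learning," *ICLR*, 2022.

[5] C. Ji, V. Myers, S. Levine, and B. Eysenbach, "The geometry of empowerment," arXiv:2610.07796, 2026.

[6] I. Garg, V. Myers, Q. Li, C. Ji, B. Eysenbach, and S. Levine, "Measuring empowerment from offline data for intrinsically motivated exploration," arXiv:2610.24461, 2026.

[7] C. E. Shannon, "Channels with side information at the transmitter," *IBM Journal of Research and Development*, vol. 2, 1958.

[8] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Problems of Control and Information Theory*, vol. 9, 1980.

[9] F. Dupuis, W. Yu, and F. M. J. Willems, "Blahut–Arimoto algorithms for computing channel capacity and rate-distortion with side information," *ISIT*, 2004.

[10] S. O. Chan, "Approximation resistance from pairwise-independent subgroups," *Journal of the ACM*, vol. 63, 2016.

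[11] I. Dinur, P. Harsha, and G. Kindler, "Polynomially low error PCPs with polyloglog n queries via modular composition," *STOC*, 2015.

[12] S. Akshay, R. Goyal, A. Neeraje, and P. Srivastava, "Entropy objectives in Markov decision processes," arXiv:2606.21726, 2026.

[13] F. Leditzky, M. A. Alhejji, J. Levin, and G. Smith, "Playing games with multiple access channels," *Nature Communications*, vol. 11, 2020.

[14] D. Elkouss and D. Pérez-García, "Memory effects can make the transmission capability of a communication channel uncomputable," *Nature Communications*, vol. 9, 2018.

[15] D. Barber and F. Agakov, "The IM algorithm: A variational approach to information maximization," *NeurIPS*, 2003.

[16] J. Choi, A. Sharma, H. Lee, S. Levine, and S. S. Gu, "Variational empowerment as representation learning for goal-conditioned reinforcement learning," *ICML*, 2021.

[17] S. Hansen et al., "Fast task inference with variational intrinsic successor features," *ICLR*, 2020.

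[18] R. Sibson, "Information radius," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, vol. 14, 1969.

[19] M. Charikar, K. Makarychev, and Y. Makarychev, "Near-optimal algorithms for unique games," *STOC*, 2006.

[20] G. Kindler, A. Kolla, and L. Trevisan, "Approximation of non-Boolean 2CSP," *SODA*, 2016.

[21] N. Alon and A. Naor, "Approximating the cut-norm via Grothendieck's inequality," *SIAM Journal on Computing*, vol. 35, 2006.

[22] M. L. Puterman, *Markov Decision Processes*. Wiley, 1994.

[23] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[24] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
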